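# One Random Array Asymptotically Meets the Greedy Guarantee for All Periodic Stationary Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian array design places sensors to maximize mutual information under a known scene prior, and greedy placement is guaranteed a fraction $1-1/e$ of the optimum. We show that for large arrays and periodic stationary fields this guarantee requires no knowledge of the prior. Let the field be a sum of $M$ Fourier modes with independent Gaussian amplitudes, observed in white noise, with $\log M=N^{o(1)}$. With high probability, a single draw of $N$ uniformly random positions collects at least a fraction $1-1/e-o(1)$ of the optimal $N$-sensor information, simultaneously for all mode variances and noise levels. For Walsh–Hadamard modes no array attains a larger constant.

The main tool is a uniform law of large numbers for subsampled Fourier matrices. Under the same size condition, every set of at most $N$ columns, even one chosen after the $N$ rows are drawn, has each fixed spectral moment within $o(N)$ of its mean. No logarithmic oversampling is needed. For linear apertures and arbitrary off-grid incoherent scenes at bounded signal-to-noise ratio, we obtain a guarantee with additive loss $o(N)$ and a constant between $(1-1/e)/2$ and $1-1/e$.

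## I. Introduction

An array is usually built once and then pointed at many different scenes. Classical geometries, including random arrays [1], therefore ignore scene statistics. Shulkind, Jegelka and Wornell [2] proposed instead to fit the geometry to a Gaussian prior by maximizing mutual information. This objective is submodular, so greedy placement achieves a fraction $1-1/e$ of the optimum [3]. They named robust design as a further direction. We ask how much of their guarantee survives if one array must serve every prior.

There are two versions of this question. In the weaker one, the prior is fixed first and the array is then drawn at random. Standard arguments for random subsets apply to it [4]. So does the universal sampling method of Avron et al. [5], which uses $O(s\log^2s)$ samples for a spectrum of statistical dimension $s$. In the stronger version, the array is fixed first and must work for all priors, including those aligned with its sidelobes. This is the version that certifies a piece of hardware.

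The usual route to the stronger version is the restricted isometry property of subsampled Fourier matrices [6]–[9]. It costs logarithmic factors, and some are unavoidable. To handle all sets of $k$ out of $M$ modes, random sampling can require order $k\log M$ Fourier rows [10] and order $k\log k\log(M/k)$ Hadamard rows [11]. The results without logarithms in [12], [13] take the set of modes to be random and independent of the rows. Chen, Goldsmith and Eldar [14] control information rates over all supports, but their samplers mix the spectrum with Gaussian weights, which point sensors cannot do.

We prove the stronger version with no logarithmic loss. Our model is a stationary field with $M$ Fourier modes, where $\log M$ is at most a small power of the number of sensors $N$. One random array is then within $1-1/e-\varepsilon$ of optimal for all priors and all signal-to-noise ratios (SNRs), once $N$ is large (Theorem III.1). The constant is optimal over this class of models (Theorem III.3). The underlying fact is that an adversary who selects columns of a random partial Fourier matrix cannot move the bulk of the spectrum away from its mean (Theorem III.2).

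A direct union bound does not prove this. Specifying $N$ modes takes about $N\log(M/N)$ bits, while bounded differences give failure probabilities of only $e^{-O(N)}$. We show that the effect of adding a sensor can be predicted from $N^{1-c}$ randomly chosen modes, and take a union bound over these short lists. Prediction requires a delocalization property that must itself hold for all priors. We obtain it by induction, using the same argument. The method borrows Maurey's sampling idea [15], the sublinear estimation of matrix polynomials by Kong and Valiant [16], the compression principle of Littlestone and Warmuth [17], and Lindeberg's replacement method.

Section II sets up the model. Section III proves the guarantee and describes its limits, and Section IV treats off-grid scenes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. Far-Field Sensing

Index the candidate positions by a finite abelian group $G$ of order $M$, with characters $u_m$. The main case is $G=\mathbb Z_M$ and $u_m(x)=e^{j2\pi mx/M}$. The field on the aperture is
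$$r(x)=\sum_m\beta_mu_m(x).$$
A sensor at $x$ reads $r(x)$ plus its own independent $\mathcal{CN}(0,1)$ noise. An array is a multiset of positions.

### B. Bayesian Formulation

The amplitudes $\beta_m\sim\mathcal{CN}(0,p_m)$ are independent. We call $p\in[0,\infty)^M$ the prior. Its total $|p|=\sum_mp_m$ is the SNR per sensor, so a statement about all $p$ covers all noise levels. The model includes the following settings.

1. *Linear apertures.* Positions are measured in half wavelengths, and independent scatterers occupy the $M$ resolvable directions. Planar apertures correspond to products of two cyclic groups.
2. *Circular apertures.* Give a scene on the full circle of directions the prior of [2], namely independent Fourier coefficients with variances $\sigma_m^2$, truncated to $M$ consecutive terms. By the Jacobi–Anger expansion, the field on a ring has the form above, with $p_m$ equal to $\sigma_m^2$ times a squared Bessel factor.
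3. *Hadamard multiplexing.* Here $G=\mathbb Z_2^s$.

The prior of [2] on a *linear* aperture is not included. It produces a nonstationary field, whose energy can be concentrated on any part of the aperture.

### C. Cost Function

Put $v_x=(\sqrt{p_m}\,\overline{u_m(x)})_m$. The mutual information between the amplitudes and the readings of an array $X$ is
$$I_p(X)=\log\det(\mathrm{Id}+J_X),\qquad J_X=\sum_{x\in X}v_xv_x^*.$$
It is monotone and submodular in $X$ [2].

Let $\mathrm{OPT}_p(n)$ be the largest information obtainable with $n$ sensors when $p$ is known. We allow these competing sensors any unit-modulus responses in place of $u_m(x)$. In particular, they may lie between grid points.

## III. Array Design Without the Prior

In this section $S$ consists of $N$ independent uniform points of $G$.

**Theorem III.1.** *For every $\varepsilon>0$ there are $c>0$ and $N_0$ with the following property. If $N\ge N_0$ and $\log M\le N^c$, then with probability at least $1-N^{-c}$,*
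$$I_p(S)\ge\big(1-e^{-N/n}-\varepsilon\big)\,\mathrm{OPT}_p(n)$$
*simultaneously for all $p\in[0,\infty)^M$ and all $n\ge1$.*

For $n=N$ the factor is $1-1/e-\varepsilon$. For general $n$, the factor $1-e^{-N/n}$ is the usual guarantee for $N$ greedy steps against $n$ optimal sensors.

### A. Average Performance

We first treat one prior at a time. Call $(\theta,d)$ an *allocation* for $p$ and $n$ if
$$0\le\theta_m\le1,\qquad\sum_m\theta_m\le n,\qquad d_m\ge0,\qquad p_m=\theta_md_m/n.$$
Its value is $V(\theta,d)=\sum_m\theta_m\log(1+d_m)$. The next lemma is a form of the relaxation bounds in [18], [19].

**Lemma III.1.** *Some allocation satisfies $\mathrm{OPT}_p(n)\le V(\theta,d)$.*

*Proof.* For an optimal array $X$, the matrix $J_X$ has rank at most $n$ and diagonal entries $np_m$. Let $(\lambda_i,z_i)$ be its eigenpairs with $\lambda_i>0$. Put $\theta_m=\sum_i|z_i(m)|^2$ and $d_m=np_m/\theta_m$, with $d_m=0$ if $\theta_m=0$. This is an allocation. Jensen's inequality, applied for each $m$, gives
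$$I_p(X)=\sum_m\sum_i|z_i(m)|^2\log(1+\lambda_i)\le V(\theta,d).\qquad\blacksquare$$

The second lemma is a matrix version of the familiar bound for random subsets [4].

**Lemma III.2.** *Every allocation satisfies $\mathbb E\,I_p(S)\ge(1-e^{-N/n})V(\theta,d)$.*

*Proof.* Let $A=\mathrm{diag}(\sqrt{d_m})$, $\Theta=\mathrm{diag}(\theta_m)$ and $z_x=(\sqrt{\theta_m/n}\,\overline{u_m(x)})_m$. Then $v_x=Az_x$, $\|z_x\|\le1$ and $\mathbb E_xz_xz_x^*=\Theta/n$.

For an array $Y$ put $H=A(\mathrm{Id}+J_Y)^{-1}A\preceq A^2$. By Jensen's inequality, adding $x$ to $Y$ gains
$$\log(1+z_x^*Hz_x)\ge z_x^*\log(\mathrm{Id}+H)z_x.$$
The average gain is therefore at least $n^{-1}\operatorname{tr}\Theta\log(\mathrm{Id}+H)$. The logarithm is operator monotone and $\Theta\preceq\mathrm{Id}$, so
$$V-\operatorname{tr}\Theta\log(\mathrm{Id}+H)\le\log\frac{\det(\mathrm{Id}+A^2)}{\det(\mathrm{Id}+H)}=\log\frac{\det(\mathrm{Id}+A^2)\det(\mathrm{Id}+J_Y)}{\det(\mathrm{Id}+J_Y+A^2)}\le I_p(Y).$$
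Thus the average gain is at least $(V-I_p(Y))/n$. Iterating $N$ times proves the claim. $\blacksquare$

### B. Uniformity Over the Prior

The central step is to replace the average by a single array. We begin with priors of bounded strength:
$$\mathcal P_N=\{p:\ 0\le p_m\le1/N,\ |p|\le1\}.$$
For use in Section IV we also allow a *window* $W$, which is either all of $G$ or an interval in a cyclic group $G$.

**Theorem III.2.** *For every integer $a\ge1$ there is a constant $C_a$ such that, for all $G$, $W$ and $N$,*
$$\mathbb E\sup_{p\in\mathcal P_N}\Big|\operatorname{tr}J_{S\cap W}^a-\mathbb E\operatorname{tr}J_{S\cap W}^a\Big|\le C_a(\log 3MN)^{C_a}N^{1-\gamma_a},\qquad\gamma_a=\frac1{16^a\,a!}.$$

*Proof.* See Appendix A. $\blacksquare$

For example, let $p_m=1/N$ on a set $\Omega$ of $k\le N$ modes and $p_m=0$ elsewhere. The nonzero block of $J_S$ is the Gram matrix of the normalized columns $\Omega$ of the sampled Fourier matrix. If $\log M=N^{o(1)}$, the case $a=2$ shows that with high probability its eigenvalues satisfy
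$$\sum_{i=1}^k(\lambda_i-1)^2\le k^2/N+o(N)\qquad\text{for every }\Omega.$$
So when $k$ is a small fixed fraction of $N$, every such submatrix is nearly isometric outside a small fraction of its directions. The obstructions in [10], [11] are confined to those directions.

Using all moments gives the same uniformity for mutual information.

**Lemma III.3.** *Fix $T\ge1$ and $\varepsilon>0$. There are $c>0$ and $N_0$ such that, if $N\ge N_0$ and $\log M\le N^c$, then with probability at least $1-N^{-c}$,*
$$|I_p(S\cap W)-\mathbb E\,I_p(S\cap W)|\le\varepsilon N\qquad\text{for all }p\in T\mathcal P_N.$$
*If $W=G$, the left side is also at most $\varepsilon N|p|$.*

*Proof.* See Appendix B. $\blacksquare$

### C. Priors of Arbitrary Strength

We now split a general prior into layers of bounded strength.

*Proof of Theorem III.1.* Assume $\varepsilon<1$ and put $r=1+\log(1/\varepsilon)$. Choose $T\ge2$ with $r/\log(1+T)\le\varepsilon$. Work on the event of Lemma III.3 for $W=G$, the class $rT\mathcal P_N$ and accuracy $1/T$.

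First let $n\ge N/r$, and write $\rho=1-e^{-N/n}$. We may assume $\rho\ge2\varepsilon$. Define
$$\Gamma(p)=I_p(S)-I_{p/T}(S)=\sum_i\log\frac{1+\lambda_i}{1+\lambda_i/T},$$
where the $\lambda_i$ are the eigenvalues of the covariance of the field on $S$. These eigenvalues increase with $p$, and hence so does $\Gamma$.

Suppose $p$ has an allocation with all $d_m\le T$. Then $p\in rT\mathcal P_N$. Concavity gives $d_m/T\le\log(1+d_m)/\log(1+T)$, and therefore
$$I_{p/T}(S)\le N|p|/T\le\varepsilon V(\theta,d).$$
Together with Lemmas III.2 and III.3, this yields
$$\Gamma(p)\ge(\rho-2\varepsilon)V(\theta,d).\tag{1}$$

For arbitrary $p$, take the allocation of Lemma III.1. For $i\ge0$ set
$$d_m^{(i)}=\min(d_m/T^i,T),\qquad p_m^{(i)}=\theta_md_m^{(i)}/n\le p_m/T^i.$$
We have $\prod_i(1+d_m^{(i)})\ge1+d_m$. This is immediate if $d_m\le T$. If $T^k\le d_m<T^{k+1}$, the product is at least $T^k(1+d_m/T^k)$. Telescoping and (1) now give
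$$I_p(S)=\sum_{i\ge0}\Gamma(p/T^i)\ge\sum_{i\ge0}\Gamma(p^{(i)})\ge(\rho-2\varepsilon)V(\theta,d)\ge(\rho-2\varepsilon)\mathrm{OPT}_p(n).$$

Finally, if $n<N/r$, compare with $n_0=\lceil N/r\rceil$ sensors. For large $N$ we have $e^{-N/n_0}\le\varepsilon$, so $I_p(S)\ge(1-3\varepsilon)\mathrm{OPT}_p(n)$. Rescaling $\varepsilon$ completes the proof. $\blacksquare$

### D. Limits of Prior-Free Design

Neither the constant nor the presence of a size condition is an artifact of random placement.

**Theorem III.3.** *For every $\varepsilon>0$ there is $C$ such that the following hold for $N\ge C$.*

*(a) Let $G=\mathbb Z_2^s$, let $N$ be a power of two, and let $M\ge CN$. For every array $X$ of $N$ points of $G$, some nonzero prior satisfies $I_p(X)\le(1-1/e+\varepsilon)\mathrm{OPT}_p(N)$.*

*(b) Let $G$ be arbitrary, with $M\ge C^N$. For every array $X$ of $N$ points of $G$, some nonzero prior satisfies $I_p(X)\le\varepsilon\,\mathrm{OPT}_p(N)$.*

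*Proof.* See Appendix C. $\blacksquare$

## IV. Array Design With Off-Grid Scenes

We next remove the periodicity assumption for linear apertures. Measure positions in half wavelengths and let the aperture be $[0,L]$, with $L$ a positive integer. An incoherent Gaussian scene is described by a finite angular power measure $\mu$ on $[-\frac12,\frac12]$. Its field has covariance
$$\int e^{j2\pi(x-y)\psi}\,d\mu(\psi).$$
This covers point sources, sectors and diffuse backgrounds. Write $I_\mu$ for the mutual information at unit noise variance.

**Theorem IV.1.** *Fix $P>0$ and $\varepsilon>0$. There are $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $\log L\le N^c$, and let $S$ consist of $N$ independent uniform points of $[0,L]$. With probability at least $1-N^{-c}$, every $\mu$ of mass at most $P$ satisfies*
$$|I_\mu(S)-\mathbb E\,I_\mu(S)|\le\varepsilon N\tag{2}$$
*and, for every $N$-sensor array $X$ in an interval of length $\ell\le L$,*
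$$I_\mu(S)\ge\Big(1-\frac1e\Big)\Big(1-\frac{\ell}{2L}\Big)I_\mu(X)-\varepsilon N.\tag{3}$$

*Proof.* See Appendix D. $\blacksquare$

## V. Concluding Remarks

For periodic stationary fields with $\log M=N^{o(1)}$, one array asymptotically matches the worst-case guarantee of greedy design for all priors at once. The prior is still used for inference, and on a particular prior greedy placement may do much better than its guarantee. Our exponents are small and $N_0$ is not explicit, so the results do not certify arrays of practical size.

Three questions remain open. Theorem III.3(a) does not determine the best constant for cyclic groups, where structured arrays might exceed $1-1/e$. We do not know whether the SNR bound and the aperture factor in Theorem IV.1 can be removed. We also have no deterministic construction of the arrays in Theorem III.1.

## Appendix A: Proof of Theorem III.2

Replace $G$ by $G\times\mathbb Z_{3N}$ and $W$ by $W\times\mathbb Z_{3N}$. This only enlarges the class of priors, and it lets us assume $M\ge3N$.

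Write $A\lesssim A'$ if $A\le C(\log M)^CA'$, with $C$ depending only on $a$. Let $\nu$ be the uniform distribution on $G$ and $w$ the indicator of $W$. By the Dirichlet kernel bound, the Fourier coefficients of $w$ have $\ell^1$ norm $\lesssim1$. All priors below lie in $\mathcal P_N$.

We work in $\mathbb C^G$ with standard basis $e_x$. For an array $Y$ put
$$K=\sum_mp_mu_mu_m^*,\qquad D=\sum_{y\in Y}w(y)e_ye_y^*.$$
Then $\operatorname{tr}J_{Y\cap W}^a=\operatorname{tr}(DK)^a$.

### 1) Norm estimates

For $f=\sum_mc_mu_m$ and $h\in\mathbb C^G$, define
$$\|f\|_\star^2=N\|c\|_2^2+\|c\|_1^2,\qquad\|h\|_K^2=h^*Kh.$$
Let $B=C_0\log^4M$, with $C_0$ a large absolute constant. Call $Y$ *regular* if
$$\sum_{y\in Y}|f(y)|^2\le B\|f\|_\star^2\qquad\text{for all }f.$$

We use the following case of [7, Theorem 12.31]. There is an absolute constant $C_1$ such that, if $2N\ge C_1s\log^4M$, then $2N$ independent uniform points satisfy
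$$\sum_y|f(y)|^2\le3N\|c\|_2^2\qquad\text{for all $s$-sparse }c,$$
except with probability $M^{-\log^3M}$.

Take the largest allowed $s$. Splitting a general $c$ into blocks of $s$ entries in decreasing order of magnitude gives
$$\sum_y|f(y)|^2\le3N\big(\|c\|_2+\|c\|_1/\sqrt s\big)^2,$$
which implies regularity. If no $s\ge1$ is allowed, regularity follows from $|f|\le\|c\|_1$. Hence a sample of at most $2N$ points is irregular with probability at most $M^{-\log^3M}$. Every quantity averaged over that event below is $\lesssim N^{O(a)}$, so irregular samples contribute $\lesssim1$ to our expectations.

Call a nonnegative measure $\kappa$ on $G$ *admissible* if its mass is at most one and
$$N\sum_x\kappa(x)|f(x)|^2\le B\|f\|_\star^2\qquad\text{for all }f.$$
The measure $\nu$ is admissible. So is $1/N$ times the counting measure of a regular array of at most $N$ points, and so is any measure dominated by an admissible one.

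A *test* for $p$ is a family $\pi(m,x)\ge0$ such that $\sum_x\pi(m,x)\le p_m$ and the $x$-marginal is admissible. To a test we associate
$$Z=\sqrt N\sum_{m,x}\pi(m,x)e_xu_m^*.$$

For regular $Y$ we have
$$\|Kh\|_\star\le\sqrt2\,\|h\|_K,\qquad\|Df\|_K\le\sqrt2B\|f\|_\star,\qquad\|Zh\|_K\le\sqrt{2B}\,\|h\|_K.\tag{4}$$
The first bound holds because $Kh$ has coefficients $p_mu_m^*h$, with $p_m\le1/N$ and $|p|\le1$. The other two follow from the first and the Cauchy–Schwarz estimates
$$\|Df\|_K^2\le B\|f\|_\star\|KDf\|_\star,\qquad\|Zh\|_K^2\le\sqrt B\,\|KZh\|_\star\|h\|_K.$$
The bound for $D$ remains valid if $w$ is replaced by any function of modulus at most one.

Define
$$g_m^k(x|Y)=u_m^*(DK)^ke_x,\qquad s_k(x|Y)=\sum_mp_m|g_m^k(x|Y)|^4.$$
For regular $Y$, admissible $\kappa$ and $k\le a$,
$$|g_m^k(x|Y)|\lesssim\sqrt N,\qquad\sum_x\kappa(x)|g_m^k(x|Y)|^2\lesssim1,\qquad\sum_mp_m|g_m^k(x|Y)|^2\lesssim1.\tag{5}$$
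For the first two bounds, note that $\overline{g_m^k}=(KD)^ku_m$ has $\star$-norm at most $(2B)^k\sqrt{N+1}$. The third follows from $\|(DK)^ke_x\|_K\le(2B)^k$.

We measure delocalization by
$$\Delta_k=\max_{n\le N}\ \mathbb E\sup_{p,\kappa}\sum_x\kappa(x)s_k(x|Y),$$
where $Y$ consists of $n$ independent uniform points and $\kappa$ is admissible. The bounds (5) give only $\Delta_k\lesssim N$. We will improve this by a power of $N$.

### 2) Two statistics and their increments

Let $F_\tau(Y)$ denote either of the statistics
$$\operatorname{tr}(DK)^a\qquad\text{or}\qquad\Lambda(Y)=\operatorname{tr}Z(DK)^a=\sqrt N\sum_{m,x}\pi(m,x)g_m^a(x|Y).$$
The parameter is $\tau=(p,\pi)$, with $\pi$ a test for $p$.

Adding a point $y$ replaces $D$ by $D+w(y)e_ye_y^*$. Expanding the $a$th power shows that the increment
$$H(y|Y)=F_\tau(Y\cup\{y\})-F_\tau(Y)$$
equals $w(y)$ times a polynomial in the quantities
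$$\alpha_k=e_y^*K(DK)^ke_y\quad(k<a),\qquad\zeta_{k,l}=e_y^*K(DK)^kZ(DK)^le_y\quad(k+l<a).$$
The polynomial depends only on $a$ and the choice of statistic. For regular $Y$, (4) bounds all these quantities in modulus by $(2B)^a$.

### 3) Predicting increments from short lists

Fix an integer $1\le q\le N$. Draw $q$ independent modes from $p$, or $q$ independent pairs from $\pi$, and form
$$\widehat K=\frac1q\sum_{i=1}^qu_{m_i}u_{m_i}^*,\qquad\widehat Z=\frac{\sqrt N}q\sum_{i=1}^qe_{x_i}u_{m_i}^*.$$
Any missing probability mass goes to a blank draw that contributes zero. Both estimators are unbiased, and
$$\mathbb E\|\widehat Kh\|_\star^2\le\frac{3N}q\|h\|_K^2,\qquad\mathbb E\|\widehat Z^*f\|_\star^2\le\frac{3NB}q\|f\|_\star^2.\tag{6}$$

To see this, note that both vectors have the form $q^{-1}\sum_i\xi_iu_{m_i}$, with independent identically distributed terms and $\Pr(m_i=m)\le1/N$. The coefficient vector $c$ therefore satisfies
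$$\mathbb E\|c\|_1^2\le\mathbb E|\xi|^2,\qquad\mathbb E\|c\|_2^2\le(1/N+1/q)\,\mathbb E|\xi|^2.$$
In the first case $\mathbb E|\xi|^2=\|h\|_K^2$. In the second, $\mathbb E|\xi|^2\le B\|f\|_\star^2$ by admissibility.

We also need a scalar estimate. For independent copies $(\xi_i,\eta_i)$ of a pair $(\xi,\eta)$,
$$\mathbb E\Big|\frac1q\sum_i\xi_i\eta_i-\mathbb E\xi\eta\Big|\le3q^{-1/4}\|\xi\|_{L^2}\|\eta\|_{L^4}.\tag{7}$$
The part with $|\eta|^2\le t$ contributes at most $\|\xi\|_{L^2}\sqrt{t/q}$, by a variance bound. The rest contributes at most $2\|\xi\|_{L^2}\|\eta\|_{L^4}^2/\sqrt t$. Taking $t=\sqrt q\,\|\eta\|_{L^4}^2$ gives (7).

Now let $Y$ be regular. In $\zeta_{k,l}$, replace the factors $K$ and $Z$ one at a time by independent estimators, in the following order.

1. Replace the factors $K$ to the left of $Z$, from right to left. Each change has the form (7), with $\eta=\overline{g_m^{k'}(y|Y)}$ for some $k'\le k$ and $\xi=u_m^*h$. Here $h$ is the part of the product to the right of the factor being replaced.
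2. Replace $Z$. Now $\eta=g_m^l(y|Y)$ and $\xi=\sqrt N\,\overline{f(x)}$, where $f^*$ is the part of the product to the left of $Z$.
3. Replace the remaining factors $K$, from left to right. Now $\eta=g_m^{l'}(y|Y)$ for some $l'<l$ and $\xi=h^*u_m$, where $h^*$ is the part of the product to the left of the factor being replaced.

This order ensures that $\eta$ never contains an estimator or $Z$. Consequently $\|\eta\|_{L^4}^4\le s_b(y|Y)$ for some $b<a$.

Conditionally on earlier draws, $\|\xi\|_{L^2}$ equals $\|h\|_K$ in the first and third stages, and is at most $\sqrt B\|f\|_\star$ in the second. These vectors contain at most $a$ estimators. Applying (4) and (6) factor by factor gives $\mathbb E\|\xi\|_{L^2}\lesssim(N/q)^{a/2}$. The quantities $\alpha_k$ are treated in the same way, using only the first stage.

Let $R$ consist of $a$ lists of modes and one list of pairs, which suffice for all these estimates. Project each estimate onto the disc of radius $(2B)^a$ and substitute it into the formula for $H$. Call the result $\widehat H_R(y|Y)$. It has three properties:

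- It is determined by $R$, $y$ and $Y$, with no further dependence on $\tau$.
- It satisfies $|\widehat H_R|\lesssim1$ for every $Y$.
- There are at most $(M+1)^{(a+2)q}$ possible values of $R$.

For regular $Y$, projection does not increase the errors, and the polynomial has Lipschitz constant $\lesssim1$ on the product of the discs. Since $a/2+1/4\le a$, we obtain
$$\mathbb E_R|H(y|Y)-\widehat H_R(y|Y)|\lesssim\Big(\frac Nq\Big)^a\sum_{b<a}\Big(\frac{s_b(y|Y)}N\Big)^{1/4}.\tag{8}$$

### 4) Replacing the sensors one at a time

Let $X=(x_1,\dots,x_n)$ and $X'=(x_1',\dots,x_n')$ be independent uniform samples, with $n\le N$. Choose $\tau=\tau(X)$ to maximize $|F_\tau(X)-\mathbb EF_\tau|$, where the mean is taken with the parameter held fixed. The parameter set is compact and $F_\tau$ is symmetric, so we can make this choice a function of the multiset $X$.

Put $Y_i=(x_1,\dots,x_{i-1},x_{i+1}',\dots,x_n')$. Telescoping from $X'$ to $X$ and averaging over $X'$ gives
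$$F_\tau(X)-\mathbb EF_\tau=\mathbb E_{X'}\sum_{i=1}^n\Big[H(x_i|Y_i)-\sum_x\nu(x)H(x|Y_i)\Big].\tag{9}$$

Replace $H$ by $\widehat H_R$, with $R$ drawn according to $\tau(X)$. For each fixed value of $R$ and $X'$, the resulting sum is a martingale in $x_1,\dots,x_n$ with increments $\lesssim1$. By Azuma's inequality and a union bound, its maximum modulus over all values of $R$ has expectation $\lesssim\sqrt{Nq}$.

It remains to bound the replacement errors using (8). Let $\mathcal E$ be the event that $X\cup X'$ is regular. Each $Y_i$ is a uniform sample and $\nu$ is admissible. By Jensen's inequality, the terms averaged over $\nu$ satisfy
$$\sum_i\mathbb E\sum_x\nu(x)\big(s_b(x|Y_i)/N\big)^{1/4}\le N^{3/4}\Delta_b^{1/4}.$$

For the terms at $x_i$, note that exchanging $x_i$ with any $x_t$, $t\ge i$, leaves $\tau(X)$, $Y_i$ and $\mathcal E$ unchanged. On $\mathcal E$, the measure giving mass $1/N$ to each of $x_i,\dots,x_n$ is admissible. Hence
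$$\mathbb E\big[\mathbf 1_{\mathcal E}\,s_b(x_i|Y_i)\big]=\frac1{n-i+1}\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t\ge i}s_b(x_t|Y_i)\Big]\le\frac{N\Delta_b}{n-i+1}.$$
Dividing by $N$, taking fourth roots and summing over $i$ gives at most $\frac43N^{3/4}\Delta_b^{1/4}$.

We conclude that, for both statistics and all $n\le N$,
$$\mathbb E\sup_\tau|F_\tau(X)-\mathbb EF_\tau|\lesssim\sqrt{Nq}+\Big(\frac Nq\Big)^aN^{3/4}\max_{b<a}\Delta_b^{1/4}.\tag{10}$$

### 5) Closing the induction

We prove $\Delta_a\lesssim N^{1-\gamma_a}$ by induction, with $\gamma_0=1$. Since $|g_m^0|=1$, we have $\Delta_0\le1$.

Assume the claim for all $b<a$, and choose $q=\lceil N^{1-2\gamma_a}\rceil$. Since $\gamma_{a-1}=16a\gamma_a$, inequality (10) becomes
$$\mathbb E\sup_\tau|F_\tau(X)-\mathbb EF_\tau|\lesssim N^{1-\gamma_a}.\tag{11}$$
For the trace statistic this is the assertion of the theorem. We use (11) for $\Lambda$ to bound $\Delta_a$.

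First we show that $|\mathbb Eg_m^a(x|Y)|\lesssim1$ for a uniform sample $Y$. Expand each of the $a$ occurrences of $w$ in characters. Consider one term, with characters $\chi_1,\dots,\chi_a$. Translating both $Y$ and $x$ by $t$ multiplies this term by $\overline{u_m(t)}\prod_i\chi_i(t)$. Its expectation therefore has modulus independent of $x$.

That modulus is at most the root mean square of the term over $Y$ and $x\sim\nu$. This is $\lesssim1$ by the proof of the middle bound in (5). Summing over the expansion proves the claim, and it follows that
$$|\mathbb E\Lambda|\lesssim\sqrt N\qquad\text{for every }(p,\pi).\tag{12}$$

Now fix a regular $Y$, a prior $p$ and an admissible $\kappa$. Write $g=g_m^a(x|Y)$ and define
$$\pi^\circ(m,x)=\frac{p_m\kappa(x)|g|^2\,\overline g}{A\sqrt N}.$$
By (5), there is a deterministic $A\lesssim1$ for which $|\pi^\circ|$ has marginals bounded by $p$ and $\kappa$. The positive and negative parts of $\operatorname{Re}\pi^\circ$ and $\operatorname{Im}\pi^\circ$ are then tests. Therefore
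$$\sum_x\kappa(x)s_a(x|Y)=A\sqrt N\sum_{m,x}\pi^\circ(m,x)g_m^a(x|Y)\le4A\sup_{p,\pi}|\Lambda(Y)|.$$
Taking the supremum and the expectation, and using (11) and (12), we get
$$\Delta_a\lesssim N^{1-\gamma_a}+\sqrt N\lesssim N^{1-\gamma_a}.$$
This completes the induction. $\blacksquare$

## Appendix B: Proof of Lemma III.3

Write the prior as $Tp$, with $p\in\mathcal P_N$. All matrices below are formed from $p$.

We first bound the expected moments. Let $J_i$ be the information matrix of those among the first $i$ sensors that lie in $W$, and put $t_i=\mathbb E\operatorname{tr}(e^{J_i}-\mathrm{Id})$. We have
$$e^{v_xv_x^*}\preceq\mathrm{Id}+2v_xv_x^*,\qquad\mathbb E\,w(x)v_xv_x^*\preceq\mathrm{diag}(p)\preceq\mathrm{Id}/N.$$
The Golden–Thompson inequality then gives $t_{i+1}\le(1+2/N)t_i+2|p|$. Hence $t_N\le7N|p|$, and
$$\mathbb E\operatorname{tr}J_{S\cap W}^a\le7\,a!\,N|p|.\tag{13}$$

For $p\ne0$, let $\lambda_i$ be the eigenvalues of $J_{S\cap W}$ and define
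$$\omega=\frac1{N|p|}\sum_i\lambda_i\delta_{\lambda_i},\qquad\bar\omega=\mathbb E\omega,\qquad\phi(\lambda)=\frac{\log(1+T\lambda)}\lambda.$$
The function $\phi$ extends to a bounded continuous function on $[0,\infty)$, and
$$I_{Tp}(S\cap W)=N|p|\int\phi\,d\omega.$$
By (13), the $k$th moment of $\bar\omega$ is at most $7(k+1)!$.

There are $k_0$ and $\eta>0$, depending only on $T$ and $\varepsilon$, such that agreement of the moments of orders $0,\dots,k_0$ within $\eta$ forces $|\int\phi\,d(\omega-\bar\omega)|\le\varepsilon$. Otherwise we could take a sequence of counterexample pairs with $k_0\to\infty$ and $\eta\to0$. The moment bounds give tightness and uniform integrability. A subsequence would then converge to two distinct measures with the same moments, bounded by $7(k+1)!$. This contradicts Carleman's criterion.

Let $\gamma=\gamma_{k_0+1}$. For small $c$ and large $N$, Theorem III.2 and Markov's inequality show that, with probability at least $1-N^{-\gamma/4}$, all traces of orders up to $k_0+1$ are within $N^{1-\gamma/2}$ of their means for all $p$. If $|p|\ge N^{-\gamma/4}$, the relevant moments then agree within $\eta$. The information thus deviates from its mean by at most $\varepsilon N|p|$, which gives both claims.

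If $|p|<N^{-\gamma/4}$, the first claim follows from $0\le I_{Tp}\le TN|p|$. For the second, let $W=G$ and write
$$TJ_S=TN\,\mathrm{diag}(p)+E,$$
where $E$ has zero diagonal. Along the segment from $TN\,\mathrm{diag}(p)$ to $TJ_S$, the function $\log\det(\mathrm{Id}+\cdot)$ has zero initial derivative and second derivative bounded in modulus by $\|E\|_F^2$. Therefore
$$\Big|I_{Tp}(S)-\sum_m\log(1+TNp_m)\Big|\le\tfrac12\|E\|_F^2.$$

We have $\mathbb E\|E\|_F^2\le T^2N|p|^2$. By Hoeffding's inequality, with probability at least $1-1/N$ all nontrivial character sums over $S$ are $O(\sqrt{N\log3MN})$. On that event,
$$\|E\|_F^2=O(T^2N|p|^2\log3MN)\qquad\text{for all }p.$$
Both bounds are $o(N|p|)$ when $|p|<N^{-\gamma/4}$ and $c<\gamma/4$. $\blacksquare$

## Appendix C: Proof of Theorem III.3

*(a)* Fix a small $\delta>0$, and let $U$ be the set of distinct points of $X$. Suppose that, for some $h\ne0$, at least $\delta N$ points $x\in U$ satisfy $x+h\in U$. Pass to the quotient by $\{0,h\}$, which reduces $|U|$ by at least $\delta N/2$. After at most $2/\delta$ such steps no such $h$ remains.

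Write $N=2^t$. Apply a uniformly random affine map from the remaining quotient to $\mathbb Z_2^t$, and let $Q$ count the points of $U$ sent to zero. A tuple with an affine basis of size $b$ is sent entirely to zero with probability $N^{-b}$.

Consider affinely dependent $k$-tuples of distinct points of $U$ with basis size $b<k$. In each, some point equals $x+h$, where $x$ is a basis point and $h$ is the sum of a positive even number of other basis points. Affine independence gives $h\ne0$. Once the other basis points are fixed, there are fewer than $\delta N$ choices for $x$. The number of such tuples is therefore $O_k(\delta N^b)$.

With $u=|U|/N\le1$, it follows that
$$\mathbb E\,Q(Q-1)\cdots(Q-k+1)=u^k+O_k(\delta+1/N).$$
Apply the Bonferroni inequality at a large odd order, then choose $\delta$ small and $N$ large. This gives
$$\Pr(Q\ge1)\le1-e^{-1}+\varepsilon/4.$$
The image of $U$ has expected size $N\Pr(Q\ge1)$, and the map fails to be onto with probability at most $2^{2/\delta}N/M$. So for $C$ large there is a subgroup $G_0\subset G$ of index $N$ such that $X$ meets at most $(1-1/e+\varepsilon/2)N$ of its cosets.

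Give variance $P/N$ to each of the $N$ characters trivial on $G_0$, and zero to the others. The field is then constant on cosets, independent between cosets, and of variance $P$. Thus
$$\mathrm{OPT}_p(N)\ge N\log(1+P),\qquad I_p(X)\le(1-1/e+\varepsilon/2)N\log(1+NP).$$
Taking $P$ large proves the claim.

*(b)* Divide the unit circle into $Q$ equal arcs. If $M\ge NQ^N$, the pigeonhole principle gives $N$ characters that lie in the same arc as one another at every point of $X$. Give each of them variance $1/N$, and give the others zero.

The matrix $(v_x)_{x\in X}$ is then within squared Frobenius distance $N(2\pi/Q)^2$ of a rank-one matrix. Hence
$$I_p(X)\le\log(1+N)+N(2\pi/Q)^2.$$
Lemma III.2 gives $\mathrm{OPT}_p(N)\ge(1-1/e)N\log2$. Taking $Q$ and then $C$ large proves the claim. $\blacksquare$

## Appendix D: Proof of Theorem IV.1

We prove (2) by reducing to a window in a cyclic group. Fix a large integer $Q$. Round positions down to multiples of $1/Q$, and round directions toward zero to multiples of $1/(QL)$. Each phase $2\pi x\psi$ changes by at most $3\pi/Q$, so each steering vector changes by at most $3\pi\sqrt P/Q$ in $L^2(\mu)$.

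The function $\log(1+t^2)$ is 1-Lipschitz. Mirsky's inequality for singular values therefore shows that the information of any $N$-sensor array in the aperture changes by at most $3\pi\sqrt P\,N/Q$. Choose $Q$ so that this is at most $\varepsilon N$.

The rounded model is that of Section II, with $G=\mathbb Z_{Q^2L}$ and $|p|\le P$. The sensors are uniform on the window $W=\{0,\dots,QL-1\}$. Draw $N'=QN$ uniform points of $G$. Those that fall in $W$ can be coupled with the rounded array so that the two differ by $|\mathrm{Bin}(N',1/Q)-N|$ sensors. This difference has mean at most $\sqrt N$, and it exceeds $N^{2/3}$ with probability at most $N^{-1/3}$. Each sensor changes the information by at most $\log(1+P)$, so the coupling costs $o(N)$ uniformly in $p$.

Next remove the modes with $p_m>T/N'$. By subadditivity of $\log\det(\mathrm{Id}+\cdot)$ on positive semidefinite matrices, this lowers the information by at most
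$$\sum_{m:\,p_m>T/N'}\log(1+N'p_m)\le N'P\,\frac{\log(1+T)}T.$$
For large $T\ge\max(1,P)$ this is at most $\varepsilon N$. The remaining prior lies in $T\mathcal P_{N'}$. Lemma III.3, with accuracy $\varepsilon/Q$, now proves (2) after rescaling $\varepsilon$ and decreasing $c$.

For (3), translate $X$ into $[0,\ell]$, and let $X_t=X+t\pmod L$ with $t$ uniform on $[0,L]$. With probability $1-\ell/L$ no wrapping can occur, and then $I_\mu(X_t)=I_\mu(X)$. Otherwise $X_t$ consists of translates of two complementary parts of $X$, so subadditivity and monotonicity give $I_\mu(X_t)\ge I_\mu(X)/2$. Hence
$$\mathbb E_tI_\mu(X_t)\ge\Big(1-\frac\ell{2L}\Big)I_\mu(X).$$

Each point of $X_t$ is uniform on the aperture. For any array $Y$, submodularity therefore gives
$$N\,\mathbb E_x\big[I_\mu(Y\cup\{x\})-I_\mu(Y)\big]\ge\mathbb E_tI_\mu(X_t)-I_\mu(Y).$$
Iterating $N$ times yields $\mathbb E\,I_\mu(S)\ge(1-1/e)\,\mathbb E_tI_\mu(X_t)$. Combining this with (2) proves (3). $\blacksquare$
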